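# The Price of a Smaller Team for Automatic Program Synthesis

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An inductive inference machine (IIM) reads the values of a recursive function and occasionally conjectures a program for it [2, 5]. A team of IIMs succeeds when one member settles on a sufficiently accurate program. Let $C(m,EX^a_b)$ consist of the sets of functions that $m$ machines can learn with at most $b$ mind changes each and at most $a$ anomalies in the successful program. The basic problem about these classes is to determine when

$$C(m,EX^a_b)\subseteq C(n,EX^c_d). \tag{1}$$

Case and Smith [3] solved it for single machines. Smith [8] found the exact tradeoff between team size and anomalies when mind changes are unrestricted: the inclusion then holds iff $n\ge m(1+\lfloor a/(c+1)\rfloor)$. He also determined how additional machines reduce mind changes. Freivalds, Smith and Velauthapillai [4] obtained partial results with all three resources bounded. The closest earlier work is that of Kalyanasundaram and Velauthapillai [6, 7], who solved the error-free case and left the general problem open.

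The difficult case is that of a smaller simulating team, with anomalies present. We prove that for all $m>n\ge1$, all $b$, and all $c\ge a$, the least $d$ for which (1) holds is

$$\frac{m(b+1)-n}{n}\Big((n!\,R)^{1/n}+O_n(1+\log R)\Big),\qquad\text{where } R=\frac{c+1}{c-a+1}. \tag{2}$$

The implied constant depends on $n$ alone, and Theorem 5.1 gives explicit bounds. For example, replacing three machines that never change their minds by two machines of the same accuracy $a$ costs $\sqrt{a/2}+O(\log a)$ mind changes. To our knowledge, neither the order of growth in (2) nor its leading constant was known for any $n\ge2$. We do not determine the exact value of the lower-order term.

Several standard devices are used below. Patching and merging programs, self-describing functions, and leaving arguments undefined during a diagonalization all appear in [3, 8]. The quantity $(n!R)^{1/n}$ comes from binomial growth, much as it does in the data structure transformations of Bentley and Saxe [1]. The new ingredients are a simulation that keeps its conjectures in a queue, the accounting for that simulation, and a diagonalization that matches it.

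## 2. Background and Notation

Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions. The parameters $a,b,c,d$ are natural numbers, and $m,n$ are positive integers. We write $f[t]$ for the restriction of $f$ to $\{0,\ldots,t-1\}$. An *anomaly* of a program $p$ with respect to $f$ is an argument on which $\varphi_p$ diverges or differs from $f$.

**DEFINITION 2.1.** An IIM $M$, fed $f(0),f(1),\ldots$ in order, *$EX^a_b$-identifies* $f$ iff it makes at least one and at most $b+1$ conjectures, the last of which has at most $a$ anomalies.

**DEFINITION 2.2.** A set $S$ of recursive functions belongs to $C(m,EX^a_b)$ iff there are $m$ IIMs such that each $f\in S$ is $EX^a_b$-identified by one of them.

As usual, we assume that the conjectures made on a finite segment are computable from that segment and that none is made on the empty segment. We also assume that machines respect their bounds on conjectures on every input. None of this loses generality.

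**THEOREM 2.1** [8, Theorems 4.1 and 4.2].

(i) If $m\le n$, $a\le c$ and $m(b+1)\le n(d+1)$, then (1) holds.

(ii) If $m(b+1)>n(d+1)$, then (1) fails.

This theorem is needed only in Section 5. Throughout, we put

$$K=m(b+1),\qquad g=c-a+1,$$

and, when $a\le c$,

$$R=\frac{c+1}{g},\qquad T=(n!\,R)^{1/n},\qquad L=1+\lfloor\log_2R\rfloor .$$

## 3. Trading Mind Changes for Machines

This section gives the upper bound. The current conjectures of the smaller team form a queue. Each program of the larger team is copied into the oldest conjecture that it has not rejected. When some program has rejected all of them, the oldest conjecture is replaced.

**THEOREM 3.1.** If $m>n$ and $a\le c$, then (1) holds for $d=\big\lfloor \frac{K-n}{n}\,T+8KL\big\rfloor$.

*Proof.* Fix a team of $m$ machines and an input function $f$. The programs conjectured by the team on $f$ are called *sources*. There are at most $K$ of them. At time $t$ the simulating machines have read $f[t]$.

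Say that $p(x)$ is *visible* at time $t$ if $x<t$ and $\varphi_p(x)$ halts within $t$ steps. An *error* is a pair $(p,x)$ such that $p$ is a source and $\varphi_p(x)$ converges to a value other than $f(x)$. It is *discovered* when $p(x)$ first becomes visible, which is after time $x$.

The *depth* $u_t(p)$ is $g$ plus the number of errors of $p$ discovered by time $t$. List the errors of $p$ in order of discovery, breaking ties by argument. The $i$th error on the list has *height* $g+i$.

A source is *live* at time $t$ if it has been conjectured by then and $u_t(p)\le c+1$. Its *scale* is then the largest number $g2^k$, with $k\in\mathbb N$, that is at most $u_t(p)$. There are $L$ possible scales.

An *epoch* is a maximal interval of times during which the set of live sources is nonempty and constant and no scale changes. A source becomes live at most once, changes scale at most $L-1$ times, and ceases to be live at most once. Every epoch begins with one of these events. So the number $E$ of epochs satisfies

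$$E\le K(L+1)\le 2KL. \tag{3}$$

The following procedure starts afresh in each epoch and is abandoned when the epoch ends.

*Begin procedure.* Let $t_0$ be the first time of the epoch, $P$ its set of live sources, and $w(p)$ the scale of $p\in P$. The times after $t_0$ are divided into rounds $1,2,\ldots$. Round $s$ begins at time $t_{s-1}+1$. If it is completed, its last time is called $t_s$. Put $t_s=t_0$ for $s<0$.

We build partial functions $h_1,h_2,\ldots$, called *tables*. Table $h_i$ is opened, empty, at time $\beta_i=t_{i-n}$, and it receives only arguments $x\ge\beta_i$. Each $p\in P$ has a pointer $\pi(p)$, initially $1$. At the start of each time step in round $s$, all pointers lie in $\{s,\ldots,s+n-1\}$.

*Round $s$.* At each time $t$, perform these three steps.

(i) Take each $p\in P$ in increasing order and let $i=\pi(p)$. For every $x\ge\beta_i$ such that $p(x)$ is visible and $h_i(x)$ is undefined, $p$ *requests* an entry at $x$. Among the $q\in P$ with $q(x)$ visible, choose one of least scale. Take $p$ itself if it qualifies, and otherwise take the least qualifying $q$. Set $h_i(x)=\varphi_q(x)$, and call $q$ the *author* of the entry.

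(ii) Take each $p\in P$ and let $i=\pi(p)$. Count the arguments $x\in\operatorname{dom}h_i$ at which $p(x)$ is visible and differs from $h_i(x)$. If there are at least $u_{t_{s-n}}(p)$ of them, then $p$ *rejects* $h_i$, and $\pi(p)$ becomes $i+1$.

(iii) If some pointer equals $s+n$, the round is completed. Put $t_s=t$, open $h_{s+n}$, and move every pointer equal to $s$ to $s+1$.

*End procedure.*

The $n$ simulating machines take turns, in a fixed cyclic order, issuing one conjecture for each table opened. The conjecture for $h_i$ contains $i$ and $f[\beta_i]$. On $x<\beta_i$ it returns $f(x)$. On $x\ge\beta_i$ it runs rounds $1,\ldots,i$ as though the epoch never ended, and returns $h_i(x)$ as soon as that entry is made.

This conjecture needs no further values of $f$. Indeed, rounds $s\le i$ depend on $f$ only through $t_0$, $P$, the scales, and the numbers $u_{t_{s-n}}(p)$. All of these are computable from $f[\beta_i]$. This is why step (ii) uses old depths. If the epoch is infinite, the conjecture computes $f[\beta_i]\cup h_i$.

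Two lemmas bound the number of rounds.

**LEMMA 3.2.** There are nonnegative, nonincreasing functions $\lambda_1,\ldots,\lambda_n$ on $[0,\infty)$ such that

(a) $\sum_{y=1}^{c+1}\lambda_j(y)\le T/n$ for each $j$;

(b) $\sum_{j=1}^n v_{j-1}\lambda_j(v_j)\ge1$ whenever $v_0,\ldots,v_n\ge g$.

*Proof of Lemma 3.2.* Let $A_j=gT^j/j!$, so that $A_0=g$ and $A_n=c+1$. With the convention $0^0=1$, define

$$\xi_j(y)=\min\{1,(y/A_j)^{1/j}\},\qquad 
\lambda_j(y)=\frac1{A_{j-1}}\binom{n-1}{j-1}\big(1-\xi_j(y)\big)^{n-j}.$$

For $j<n$ the function $\lambda_j$ vanishes beyond $A_j$, and $A_n=c+1$. So by monotonicity the sum in (a) is at most

$$\int_0^{A_j}\lambda_j(y)\,dy=\frac{jA_j}{A_{j-1}}\binom{n-1}{j-1}\int_0^1\xi^{j-1}(1-\xi)^{n-j}\,d\xi=\frac Tn .$$

For (b), put $x_0=1$ and $x_j=\xi_j(v_j)$ for $j\ge1$. Then

$$v_{j-1}\lambda_j(v_j)\ge\binom{n-1}{j-1}x_{j-1}^{\,j-1}(1-x_j)^{n-j}. \tag{4}$$

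Choose $n-1$ independent uniform points in $[0,1]$. Let $B_j$ be the event that some $j-1$ of them are at most $x_{j-1}$ and the other $n-j$ exceed $x_j$. By the union bound, the right side of (4) is at least $\Pr(B_j)$.

Sort the points as $U_1\le\cdots\le U_{n-1}$. Let $j$ be least with $U_j>x_j$, or let $j=n$ if there is no such index. Then $B_j$ occurs. Hence $\sum_j\Pr(B_j)\ge1$. ∎

**LEMMA 3.3.** The number $Q$ of completed rounds, over all epochs, is at most $(K-n)T+6nKL$.

*Proof of Lemma 3.3.* Give *size* $1/w(p)$ to each error of a live source $p$ that is discovered during a round. Its height lies strictly between $w(p)$ and $2w(p)$. So one source at one scale contributes total size less than $1$, and all the sizes sum to at most $KL$.

The *window* of a completed round $s$ consists of those rounds $s-2n+1,\ldots,s+n$ of the same epoch that exist, whether completed or not. Let $\varepsilon$ be the total size of the errors discovered in the window. Each round lies in at most $3n$ windows, so

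$$\sum_{\text{completed rounds}}\varepsilon\le 3nKL. \tag{5}$$

For any $q\in P$, the members of $P$ of scale at most $w(q)$ together have at most $\varepsilon w(q)$ errors discovered in the window.

Fix a completed round $s$ with $\varepsilon<1/2$. For $0\le j\le n$, let $S_j$ be the set of $p\in P$ with $\pi(p)\ge s+n-j$ just before step (iii) at time $t_s$. Thus

$$\emptyset\ne S_0\subseteq S_1\subseteq\cdots\subseteq S_n=P.$$

Choose $q_j\in S_j$ of greatest depth at time $t_s$, and call that depth $v_j$. Pointers never decrease, and an author either is the requester or has smaller scale than the requester. This gives the following fact.

> **(A)** If $i\ge s+n-j$ and an entry of $h_i$ is made by time $t_s$, then its author $p$ has $u_{t_s}(p)\le v_j$, and so $w(p)\le w(q_j)$.

Now fix $1\le j\le n$, and put $i=s+n-j$ and $q=q_{j-1}$. When the sets above are formed, the pointer of $q$ has passed $i$. Since $i\ge s$, step (iii) has not yet moved any pointer away from $i$. Hence $q$ rejected $h_i$, in some round $s'$ with $s-n<s'\le s$. The rejection was witnessed by at least

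$$u_{t_{s'-n}}(q)\ge v_{j-1}-\varepsilon w(q)$$

arguments. Delete each argument at which some member of $P$ of scale at most $w(q)$ has an error discovered in the window. Let $Z_j$ be the set that remains. Since $w(q)\le v_{j-1}$,

$$|Z_j|\ge(1-2\varepsilon)v_{j-1}>0. \tag{6}$$

Every $x\in Z_j$ satisfies $x\ge\beta_i=t_{s-j}$, so no error at $x$ is discovered before the window. This gives a second fact.

> **(B)** Let $x\in Z_j$, and let $p\in P$ have $w(p)\le w(q_{j-1})$. If $p(x)$ is visible at some time in or before the window, then $\varphi_p(x)=f(x)$.

In particular, $q$ is correct at each $x\in Z_j$, so $h_i(x)\ne f(x)$. If $p$ is the author of this entry, then $(p,x)$ is an error. By (A) and (B), its height $y$ is at most $v_j$, and

$$w(q_{j-1})<w(p)\le w(q_j). \tag{7}$$

Round $s$ *charges* the amount $\lambda_j(y)$ to this error *at level $j$*. By (6) and Lemma 3.2, the total charged by the round is at least

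$$(1-2\varepsilon)\sum_{j=1}^n v_{j-1}\lambda_j(v_j)\ge1-2\varepsilon .$$

A completed round with $\varepsilon\ge1/2$ charges nothing, which is also at least $1-2\varepsilon$.

*Claim 1. No error is charged twice at the same level.*

An argument $x\in Z_j$ satisfies $t_0\le x<t_s$, so different epochs use different arguments. A later round of the same epoch charges at level $j$ only for incorrect entries in a table $h_k$ with $k>i$. We show that no such table has an incorrect entry at $x$.

If $k\ge s+n$, then $\beta_k\ge t_s>x$, and there is no entry. Suppose $i<k<s+n$. Entries of $h_k$ are made no later than round $k$, hence in or before the window. If the entry at $x$ is made by time $t_s$, its author has scale at most $w(q_{j-1})$ by (A). If it is made later, then $q_{j-1}(x)$ is already visible, and step (i) gives the same bound. In both cases the entry is correct by (B). This proves Claim 1.

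*Claim 2. For each $j$ and $y$, at most $K-n$ errors of height $y$ are charged at level $j$.*

List all the sources in the order in which their depths reach $y$. Break ties arbitrarily, and put last those whose depths never reach $y$.

Suppose that round $s$ of some epoch charges the height $y$ error of $p$ at level $j$. This error is discovered in $(t_0,t_s]$, and $w(p)<y<2w(p)$. All of $Z_1,\ldots,Z_n$ are nonempty, so (7) gives $w(q_0)<\cdots<w(q_n)$. Distinct scales differ by a factor of at least $2$. Therefore

$$u_{t_0}(q_l)\ge2w(p)>y\quad(l>j),\qquad\quad u_{t_s}(q_l)<2w(q_l)\le w(p)<y\quad(l<j).$$

So $p$ has at least $n-j$ predecessors and at least $j$ successors on the list. At most $K-n$ positions have this property, and each source has at most one error of height $y$. This proves Claim 2.

Charged errors have height at most $c+1$. By the two claims and Lemma 3.2(a), all the charges sum to at most $n(K-n)(T/n)=(K-n)T$. Each completed round charges at least $1-2\varepsilon$, so (5) gives the lemma. ∎

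We return to the theorem. Altogether $Q+nE$ tables are opened. By (3) and Lemma 3.3, the number of mind changes of each simulating machine is at most

$$Q/n+E\le\tfrac{K-n}{n}\,T+8KL .$$

Suppose that some source $p$ has at most $a$ anomalies. Once conjectured, it is live forever. So there is a last, infinite epoch, and by Lemma 3.3 this epoch has a last, infinite round $s$. The conjectures for $h_s,\ldots,h_{s+n-1}$ are the final conjectures of the $n$ machines, and $\pi(p)$ settles on one of their indices, say $i$.

Write $u_{t_{s-n}}(p)=g+e$. These $e$ errors have arguments below $t_{s-n}\le\beta_i$, so $p$ has at most $a-e$ anomalies $x\ge\beta_i$. By step (i), $h_i(x)$ is defined whenever $x\ge\beta_i$ and $\varphi_p(x)$ converges. By step (ii), the two values differ for at most $g+e-1$ such arguments. The conjecture for $h_i$ therefore has at most

$$(a-e)+(g+e-1)=c$$

anomalies. ∎

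## 4. Forcing Mind Changes

We now show that the leading term of Theorem 3.1 cannot be reduced. The same construction handles the simpler case $c<a$, which is included for completeness.

**THEOREM 4.1.**

(i) If $c<a$, then (1) fails.

(ii) If $m>n$, $a\le c$ and (1) holds, then $n(d+1)\ge(K-n)(\lfloor T\rfloor-2^n)$.

*Proof.* For $0\le i<m$, regard the function value $2+me+i$ as *announcing* program $e$ to machine $i$. Machine $i$ conjectures the programs in the first $b+1$ announcements made to it. Let $S\in C(m,EX^a_b)$ be the set of recursive functions that this team identifies.

Assume (1), and let $M_1,\ldots,M_n$ witness $S\in C(n,EX^c_d)$. Write $\#(\sigma)$ for the total number of conjectures they make on a segment $\sigma$. Then $\#(\sigma)\le n(d+1)$ for all $\sigma$.

We effectively enumerate $K$ partial functions together with a growing segment $\sigma$, initially empty. By the $K$-ary recursion theorem [9], the construction may use programs $e_0,\ldots,e_{K-1}$ for these functions.

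The programs are announced in order. To announce $e_l$, append to $\sigma$ its announcement to machine $l\bmod m$. The last $n+1$ programs announced, or all of them if there are fewer, are *active*. To *update* is to give each active program the value $\sigma(x)$ at every $x\in\operatorname{dom}\sigma$ where it is still undefined. We update after each announcement.

In part (i) only $e_0$ will be announced, and in part (ii) we have $m\ge n+1$. In both parts, every active program is thus the current conjecture of its machine.

The construction proceeds in stages. At the start of a stage, let $H$ be the set of current conjectures of $M_1,\ldots,M_n$ on $\sigma$, so that $|H|\le n$. Give each $h\in H$ a counter $z(h)=0$. A stage consists of *probes*. It ends as soon as a probe has increased $\#(\sigma)$, so $H$ remains the set of current conjectures until then. Between probes, every active program has domain exactly $\operatorname{dom}\sigma$.

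*Begin probe $(p,u,k)$.* Here $p$ is active and $0\le u\le c+1$. Let $G$ consist of the first $c+1-u$ numbers outside $\operatorname{dom}\sigma$. Leave $\varphi_p$ undefined on $G$, and give it the value $0$ on successive numbers outside $\operatorname{dom}\sigma\cup G$. Meanwhile, search for any one of the following.

(a) A segment $\rho$ that extends $\sigma$ by zeros and has $\#(\rho)>\#(\sigma)$.

(b) An $h\in H$ with $z(h)\le c$ that converges on some $x\in G$. Put $X=\{x\}$.

(c) An $h\in H$ with $z(h)<u$ that converges on a set $X$ of $k$ numbers outside $\operatorname{dom}\sigma\cup G$.

If the search succeeds, stop extending $\varphi_p$. Extend $\sigma$ to cover $G$, the present domain of $\varphi_p$, and either $\operatorname{dom}\rho$ or $X$. All new values are $0$, except that in outcomes (b) and (c) each $x\in X$ gets a value in $\{0,1\}$ different from $\varphi_h(x)$. In those outcomes add $|X|$ to $z(h)$. Finally, update.

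*End probe.*

Each $h\in H$ always disagrees with $\sigma$ on at least $z(h)$ arguments. Outcome (b) occurs at most $n(c+1)$ times in a stage. Outcomes (a) and (b) create no disagreement between $\sigma$ and an active program. Outcome (c) creates at most $k$ disagreements for $p$ and none for the other active programs.

Call a probe *legal* if, when it starts, $\varphi_p$ disagrees with $\sigma$ on at most $u-g$ arguments.

**LEMMA 4.2.** Every legal probe terminates.

*Proof of Lemma 4.2.* Suppose that one does not, and let $f$ be $\sigma$ followed by zeros. Then $p$ is the final conjecture of its machine on $f$, and it has at most $(u-g)+(c+1-u)=a$ anomalies. So $f\in S$.

Since (a) never occurs, $H$ is the set of final conjectures of $M_1,\ldots,M_n$ on $f$. Let $h\in H$.

*Case (1).* $z(h)>c$. Then $h$ has more than $c$ anomalies in $\operatorname{dom}\sigma$.

*Case (2).* $u\le z(h)\le c$. Since (b) never occurs, $h$ diverges on all of $G$. It has at least $u+|G|=c+1$ anomalies.

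*Case (3).* $z(h)<u$. Since (c) never occurs, $\varphi_h$ has finite domain.

So none of $M_1,\ldots,M_n$ identifies $f$, a contradiction. ∎

To prove (i), announce $e_0$, and let every stage repeat the probe $(e_0,0,0)$. Outcome (c) is impossible, so $e_0$ never disagrees with $\sigma$. The probes are legal because $g\le0$. Outcome (b) occurs only finitely often in a stage, so every stage ends. Then $\#(\sigma)$ is unbounded, a contradiction.

To prove (ii), put $t=\lfloor T\rfloor-2^n$. We may assume $t\ge1$. Announce $e_0,\ldots,e_n$. We run $K-n$ *phases* of $t$ stages each, and announce one more program between consecutive phases. Within a phase, call the active programs $q_0,\ldots,q_n$, from newest to oldest.

We maintain numbers $u_0,\ldots,u_n$, all initially $g$. They change in two ways.

- After each stage, simultaneously replace $u_j$ by $u_j+u_{j-1}$ for $1\le j\le n$.
- Between phases, replace $(u_0,\ldots,u_n)$ by $(g,u_0,\ldots,u_{n-1})$.

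We first check that, at all times,

$$g=u_0\le u_1\le\cdots\le u_n\le c+1. \tag{8}$$

Both operations preserve $u_0=g$ and the ordering. For the last inequality, let $U(x)=\sum_j u_jx^j$, and ignore terms of degree above $n$. A stage multiplies $U$ by $1+x$, and a change of phase replaces $U$ by $g+xU$. The formal series

$$V(x)=g\sum_{i\ge0}x^i(1+x)^{(i+1)t}$$

has all coefficients at least $g$ and satisfies $V=(1+x)^t(g+xV)$. By induction, $U\le g+xV$ coefficientwise at the start of each phase, and $U\le V$ throughout the phase. Since $i!\,(i+1)^{n-i}\le(i+1)^n\le2^{ni}$ for $0\le i\le n$,

$$u_n\le g\sum_{i=0}^n\binom{(i+1)t}{n-i}\le g\sum_{i=0}^n\frac{2^{ni}\,t^{n-i}}{i!\,(n-i)!}=\frac{g\,(t+2^n)^n}{n!}\le\frac{gT^n}{n!}=c+1.$$

This proves (8).

*Begin stage.* Put $u_{-1}=0$. For $j=n,n-1,\ldots,0$ in turn, repeat the probe $(q_j,u_j,u_{j-1})$ until it has outcome (c). Leave the stage as soon as $\#(\sigma)$ has increased. *End stage.*

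In one stage, $q_j$ gains at most $u_{j-1}$ disagreements with $\sigma$, all in its last probe. By induction, $q_j$ has at most $u_j-g$ disagreements at the start of every stage. So all the probes are legal, and they terminate.

We claim that every stage increases $\#(\sigma)$. Suppose that one does not. Then outcome (a) never occurs in it, and outcome (b) occurs finitely often. So outcome (c) occurs for each $j=n,\ldots,0$, with some program $h^{(j)}\in H$.

When $h^{(j)}$ is selected, its counter is below $u_j$. For each $l>j$, the counter of $h^{(l)}$ is by then at least $u_{l-1}\ge u_j$. Thus $h^{(0)},\ldots,h^{(n)}$ are distinct, which contradicts $|H|\le n$.

All $(K-n)t$ stages therefore increase $\#(\sigma)$, and so $(K-n)t\le n(d+1)$. ∎

## 5. Tradeoffs among Machines, Anomalies and Mind Changes

The preceding results combine into one statement that covers all finite values of the parameters.

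**THEOREM 5.1.** Given $m,n,a,b,c$, let $\delta$ be the least $d\in\mathbb N$, if there is one, such that $C(m,EX^a_b)\subseteq C(n,EX^c_d)$.

(i) If $c<a$, there is no such $d$.

(ii) If $a\le c$ and $m\le n$, then $\delta=\lceil K/n\rceil-1$.

(iii) If $a\le c$ and $m>n$, then

$$\frac{K-n}{n}\Big((n!R)^{1/n}-2^n-1\Big)-1\;\le\;\delta\;\le\;\frac{K-n}{n}\,(n!R)^{1/n}+8K(1+\log_2R).$$

*Proof.* Part (i) is Theorem 4.1(i). Part (ii) is Smith's result, quoted as Theorem 2.1. Part (iii) follows from Theorems 3.1 and 4.1(ii). ∎

In part (iii) we have $K\ge n+1$, and hence $K\le(n+1)(K-n)$. This gives formula (2), with a constant that depends only on $n$.

**COROLLARY 5.2.** Fix $n$. Uniformly over all $m>n$, all $b$ and all $a\le c$,

$$\delta+1=\Theta\left(m(b+1)\Big(\frac{c+1}{c-a+1}\Big)^{1/n}\right).$$

Moreover, the ratio of $\delta$ to $\frac{K-n}{n}(n!R)^{1/n}$ tends to $1$ as $R\to\infty$, uniformly in the remaining parameters.

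*Proof.* Formula (2) gives the limit and the upper bound. It also gives the lower bound once $R$ exceeds a constant depending on $n$. For smaller $R$, use $\delta+1\ge K/n$ from Theorem 2.1(ii). ∎

The theorem can also be solved for accuracy. With $d$ mind changes, the fraction of extra anomalies that the smaller team needs decreases as $d^{-n}$.

**COROLLARY 5.3.** Fix $m>n$, $b$ and $0<\eta<1$, and put $\gamma=n!\,\big(\frac{K-n}{nd}\big)^n$. For all sufficiently large $d$ and all $a\le c$:

- (1) holds if $c-a+1\ge(1+\eta)\gamma a$;
- (1) fails if $c-a+1\le(1-\eta)\gamma a$.

*Proof.* We have $R=1+a/g$ and $\frac{K-n}{n}T=d(\gamma R)^{1/n}$. Also $\gamma\to0$ as $d\to\infty$.

In the first case, $\gamma R\le\gamma+1/(1+\eta)$ and $\log R=O(\log d)$. So the upper bound of Theorem 5.1(iii) is below $d$ for large $d$. In the second case, $\gamma R\ge1/(1-\eta)$. So the lower bound exceeds $d$ for large $d$. ∎

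## 6. Conclusions

When the simulating team is at least as large as the given one and $a\le c$, the anomaly bounds have no effect on the number of mind changes needed. When it is smaller, even by one machine, that number grows as the $n$th root of $(c+1)/(c-a+1)$. Theorem 5.1 determines the leading constant for every pair of team sizes and every $b$. The constant depends on the larger team only through its total number of conjectures.

The exact value of $\delta$ in Theorem 5.1(iii) remains open. A first question is whether the term $8K(1+\log_2R)$ can be replaced by one that is independent of $a$ and $c$.
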